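# The Multiscale Single-Index Model: Online SGD on the MSE Learns at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Single-Index Model (MSIM) is a depth-$K$ convolutional teacher with one planted direction in $\mathbb R^d$ per scale. Under the mean squared error (MSE), online spherical SGD was known to learn it only for $K=2$, from $O(d\log^2d+d\log(1/\varepsilon))$ samples [1]. We show that the same update learns it at every fixed depth. For $K=2$, under the same assumptions, $O(d\log(d/\varepsilon))$ samples suffice, and the order $d\log d$ is optimal for steps of size $O(1/d)$. For $K=3$ and odd activations, $O(d^2+d\log(1/\varepsilon))$ samples suffice from uniform initialization. For $K\ge4$ and sigmoids such as $\tanh$, $d^{K-6/7+o(1)}+O(d\log(1/\varepsilon))$ samples suffice from an explicit, nearly sparse initialization that does not depend on the teacher. The choice of initialization matters: for $K\ge6$, small-step SGD from the uniform one stays uninformative for every polynomial number of steps. Both effects come from the self-energy of the student, which traps dense weights but amplifies the planted signal around sparse ones.

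## 1 Introduction

The number of samples that gradient descent needs to find a hidden direction is well understood for shallow networks with Gaussian inputs, where it is governed by the information exponent of the link function [4]. Much less is known when several layers are trained together. Every layer but the first then receives features that are not Gaussian and that change during training.

The MSIM, introduced by Oymak and Soltanolkotabi [3], isolates this difficulty. It is a convolutional network with $K$ layers and disjoint receptive fields of size $d$, in which each layer applies one single-index feature to all of its patches.

Two guarantees for joint online SGD are available. For the correlation objective, Bruna [2] obtains overlap $1-o_d(1)$ from $\widetilde O(d^{K-1})$ samples at any depth. For the MSE, Dai and Bruna [1] obtain accuracy $\varepsilon$ from $O(d\log^2d+d\log(1/\varepsilon))$ samples at depth two. Both results hold on an initialization event of constant probability.

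The main open problem in [1] is the MSE at depth $K>2$. The obstacle is the *self-energy* $\mathbb Ef_\theta^2$. Its gradient carries no information on the teacher, and at large depth it is far stronger than the initial signal, which has size $d^{-(K-1)/2}$.

We show that the self-energy need not be small compared with the signal. Near suitable saddle points it multiplies whatever perturbation is present, including the one left by the teacher. This gives recovery at every depth without changing the loss, the architecture or the update. The table lists the sample complexities, omitting the common term $O(d\log(1/\varepsilon))$. Here $\nu,\gamma>0$ are arbitrary.

| Depth | Activations | Initialization | Known for the MSE | This work | Probability |
|---|---|---|---|---|---|
| $2$ | as in [1] | uniform | $O(d\log^2d)$ | $O(d\log d)$ | $\frac12-\nu$ ($1-\nu$ if odd) |
| $3$ | odd | uniform | none | $O(d^2)$ | $1-\nu$ |
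| $K\ge4$ | sigmoid | spiked | none | $d^{K-6/7+\gamma}$ | $1-\nu$ |

**Related Works.** The closest works are [1] and [2]. From [1] we take the Gaussian proxy for the loss and the final contraction argument, in which the gradient noise vanishes with the residual. From [2] we take the propagation of incoherence and the observation that non-Gaussian corrections to the correlation carry overlap factors. We need a coordinatewise version of that observation for nearly sparse students, and we prove it by a covariance recursion. Spectral methods recover the MSIM from about $d^{\lceil K/2\rceil}$ samples [2, 3], so our results concern SGD and not the best possible estimator.

The drift and martingale method goes back to [4], and was extended to non-Gaussian data in [7, 8]. Escape from a saddle with steps of order $1/d$ is analyzed for shallow models in [5, 6]. Shallow convolutional teachers are studied in [9, 10, 11].

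That the fourth cumulant of the inputs decides whether weights localize or spread is classical in independent component analysis [12], and is studied for networks in [13, 14]. Sparse initialization is an old heuristic [15], and growth from a small seed is familiar in matrix factorization [16]. There the growth is driven by the signal. Here it is driven by a force that ignores the teacher.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\ell=\log d$, and $G$ for a standard Gaussian. The symbols $\lesssim,\asymp,O(\cdot)$ hide constants independent of $d$ and $\varepsilon$. We write $X\prec Y$, or $Y\succ X$, if for all fixed $\epsilon,D>0$ we have $|X|\le d^\epsilon Y$ with probability at least $1-d^{-D}$ for large $d$. Powers and products of vectors are entrywise.

## 2 The Multiscale Single-Index Model

The input $Z^{(0)}=X\in(\mathbb R^d)^{\otimes K}$ has independent standard Gaussian entries. For $\theta=(\theta_1,\dots,\theta_K)\in(\mathbb S^{d-1})^K$, set
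$$Y^{(k)}_{i_{k+1},\dots,i_K}=\sum_{j=1}^d\theta_{k,j}Z^{(k-1)}_{j,i_{k+1},\dots,i_K},\qquad Z^{(k)}=\phi_k(Y^{(k)}),\qquad f_\theta(X)=Z^{(K)}.$$
The inner activation is $\phi_k=\phi$ for $k<K$, and the outer one is $\phi_K=\psi$. Labels are given by $f^*=f_{\theta^*}$, where the $\theta_k^*$ are independent and uniform on the sphere.

**Assumption 2.1 (informal).** Both activations are smooth and have information exponent one, and $\phi(G)$ is standardized. For $K\ge3$, both are bounded and $\phi$ is odd.

**Assumption 2.2 (informal).** For $K\ge4$, the self-energy favors spread-out weights. This holds whenever $\phi$ and $\psi$ are sigmoids, for example multiples of $\tanh$, $\operatorname{erf}$ or $\arctan$.

The formal versions are (A1)–(A4) in Appendix A.

## 3 Main Result

### 3.1 Setup

Let $L(\theta)=\mathbb E(f_\theta-f^*)^2$ and $P_k=I-\theta_k\theta_k^\top$. At step $t$ we draw a fresh input $X_t$ and update all layers with the same step size:
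$$\theta_k(t+1)=\frac{\theta_k(t)-\delta_tg_k(t)}{|\theta_k(t)-\delta_tg_k(t)|},\qquad g_k(t)=P_k\nabla_{\theta_k}\big(f_\theta(X_t)-f^*(X_t)\big)^2\Big|_{\theta=\theta(t)}.\tag{1}$$
This is the update of [1]. The overlaps are $m_k=\langle\theta_k,\theta_k^*\rangle$.

We call $\theta$ *$\varepsilon$-accurate* if $\min_km_k\ge1-\varepsilon$. When $\phi$ is odd, negating an even number of the $\theta_k^*$ does not change $f^*$, and accuracy is understood up to this symmetry.

For $K\ge4$, fix $\gamma\in(0,1/100)$ and put
$$a=\tfrac1{14}+\gamma,\qquad s_k=\lceil\ell^{6k}\rceil,\qquad\varrho=d^{-(K-2)/2-a}.$$
The *spiked initialization* draws $\theta_1(0)$ uniformly. For $k\ge2$ it sets
$$\theta_{k,i}(0)=\sqrt{(1-\varrho^2)/s_k}\quad(i\le s_k),\qquad\theta_{k,i}(0)=\varrho/\sqrt{d-s_k}\quad(i>s_k).\tag{2}$$
We call the first $s_k$ coordinates the *spike* and the others the *tail*.

**Theorem 3.1 (Recovery).** *Fix $K\ge2$ and $\nu\in(0,1/2)$, and assume (A1). There are constants $c,C>0$ such that the following holds for all large $d$ and all $\varepsilon\in(0,1/2)$.*

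- **(a)** *Let $K=2$ and assume (A2). Initialize uniformly and run $\lceil Cd\log(d/\varepsilon)\rceil$ steps of size $c/d$. Outside an event of probability $\nu$, the output is $\varepsilon$-accurate whenever $m_1(0)+m_2(0)>0$. If $\phi$ is odd, this sign condition is not needed.*
- **(b)** *Let $K=3$ and assume (A3). Initialize uniformly, run $\lceil Cd^2\rceil$ steps of size $cd^{-3/2}$, and then $\lceil Cd\log(1/\varepsilon)\rceil$ steps of size $c/d$. The output is $\varepsilon$-accurate with probability at least $1-\nu$.*
- **(c)** *Let $K\ge4$ and assume (A4). Initialize by (2). Run $\lceil s_K\ell^2/\delta_{\rm I}\rceil$ steps of size $\delta_{\rm I}=d^{-(K-1)-2a-\gamma}$ (Phase I), then $\lceil d^{18/7}\rceil$ steps of size $d^{-2}$ (Phase II), and then $\lceil Cd\log(1/\varepsilon)\rceil$ steps of size $c/d$. The output is $\varepsilon$-accurate with probability at least $1-\nu$. The number of samples is at most*
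$$d^{K-6/7+4\gamma}+Cd\log(1/\varepsilon).$$

**Theorem 3.2 (Limits of uniform initialization).** *Assume (A1) and initialize uniformly. Each conclusion below holds with probability $1-o(1)$.*

- **(a)** *Let $K=2$ and assume (A2). For every $C_1$ there is $c_1>0$ such that, for any schedule with $\delta_t\le C_1/d$, we have $|m(t)|\le d^{-1/4}$ for all $t\le c_1d\log d$.*
- **(b)** *Let $K\ge6$, assume (A4), and fix $D>0$. For any constant step $\delta\le d^{-3}$, we have $\max_{k\ge2}|m_k(t)|\le d^{-2/5}$ for all $t\le d^D$.*

**Population Analysis.** For odd $\phi$, Appendix B shows that the drift of coordinate $i$ in layer $k\ge2$ is, to leading order,
$$\underbrace{A_k(\theta^*_{k,i}-m_k\theta_{k,i})}_{\text{signal}}+\underbrace{c_k\theta_{k,i}\big(\|\theta_k\|_4^4-\theta_{k,i}^2\big)}_{\text{self-energy}},\qquad|A_k|\lesssim\prod_{j\ne k}|m_j|.\tag{3}$$
For sigmoids, $c_k>0$. The error in each term vanishes with the corresponding coordinates. This is what allows us to follow a signal of size $d^{-(K-1)/2}$ beneath a much larger force.

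We add three remarks.

- *On depth two.* The initialization event of [1] is contained in $\{m_1(0)+m_2(0)>0\}$, and (A1)–(A2) are the activation assumptions of [1]. Part (a) removes a factor $\log d$, enlarges the event and uses a single step size.
- *On the exponent.* At $K=3$ we match the correlation-loss rate of [2], without logarithms. At $K\ge4$ our bound exceeds that rate by $d^{1/7+o(1)}$, whatever the depth.
- *On the trap.* Theorem 3.2(b) covers the steps $\delta\le d^{-K/2}$, the scale at which the correlation loss succeeds. It makes no claim about steps larger than $d^{-3}$.

### 3.2 Main Elements of the Proof

Let $Q=\sum_k(1-m_k)$, and measure time by $\tau_t=\sum_{s<t}\delta_s$.

#### 3.2.1 Weak Recovery

**Depths two and three.** The leading non-Gaussian error in the overlap drift is a signed sum such as $\langle\theta_k^K,\theta_k^*\rangle$. Bounded in absolute value term by term, it is as large as the signal. We track it along the trajectory and show that it remains a small fraction of the signal. We then cut the run into epochs in which $|m|$ at least doubles. The failure probabilities of the epochs decay geometrically, so the step size needs no logarithmic correction.

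**Depth at least four.** By (3), the spike makes the tail of layer $k$ grow at rate about $1/s_k$. Before this growth is felt, the teacher adds about $A_k\theta_k^*$ to a tail of norm $\varrho$. The growth preserves direction. Once the tail has norm of order one, the overlap is therefore about $\min(1,A_k/\varrho)$.

Since $s_2\ll\dots\ll s_K$, the tails grow one after another, and each layer strengthens the signal seen by the next. At the end of Phase I,
$$m_2\succ d^{a-1/2},\qquad m_3\succ d^{2a-1/2},\qquad m_4\succ d^{4a-1/2},\qquad m_k\succ1\quad(k\ge5).$$
The exponent of the gain doubles at each layer, which is why the extra cost does not grow with $K$.

In Phase II, $m_1$ and $m_2$ reinforce each other at rate $d^{6a-1}$. The self-energy perturbs $m_2$ by about $1/d$ per unit time. This is harmless when $d^{1-6a}/d\ll d^{a-1/2}$, that is, when $a>1/14$.

#### 3.2.2 Strong Recovery

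The arguments above bring $Q$ below any prescribed constant. Near the teacher, $Q$ is a supermartingale that contracts by a factor $1-\mu\delta_t$ per step, for some constant $\mu>0$, as long as $\delta_t\le c/d$. This gives the term $d\log(1/\varepsilon)$. It also lets us change the step size at deterministic times.

## 4 Conclusions and Future Directions

Online SGD on the MSE learns the sigmoid MSIM at every fixed depth, and its rate at depth two is $d\log d$. At large depth, the initialization decides whether the self-energy helps or prevents learning.

Several questions remain. We do not treat non-odd activations such as GELU when $K\ge3$; their hidden features acquire a mean, which our estimates exclude. We do not know whether the factor $d^{1/7}$ can be removed. Uniform initialization is also unresolved for $K\in\{4,5\}$, and for large steps when $K\ge6$.

## References

[1] G. Dai, J. Bruna. The Multiscale Single-Index Model: An MSE Analysis of Online SGD Dynamics. arXiv:2611.09682, 2026.

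[2] J. Bruna. The Multiscale Single-Index Model: A Stylized Model for Hierarchical Feature Learning. arXiv:2607.03347, 2026.

[3] S. Oymak, M. Soltanolkotabi. Learning a deep convolutional neural network via tensor decomposition. *Information and Inference*, 2021.

[4] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[5] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.

[6] Y. S. Tan, R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. *JMLR*, 2023.

[7] A. Zweig, L. Pillaud-Vivien, J. Bruna. On single-index models beyond Gaussian data. *NeurIPS*, 2023.

[8] R. Gheissari, A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. Preprint, 2025.

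[9] S. Du, J. Lee, Y. Tian, B. Póczos, A. Singh. Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. arXiv:1712.00779, 2017.

[10] F. Mori, M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118, 2026.

[11] J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning: A polynomial separation for multi-index models. arXiv:2610.08420, 2026.

[12] A. Hyvärinen, E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 1997.

[13] A. Ingrosso, S. Goldt. Data-driven emergence of convolutional structure in neural networks. arXiv:2202.00565, 2022.

[14] L. Lufkin, A. Saxe, E. Grant. Nonlinear dynamics of localization in neural receptive fields. arXiv:2501.17284, 2025.

[15] J. Martens. Deep learning via Hessian-free optimization. *ICML*, 2010.

[16] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

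[17] L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.

[18] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

# Appendix

## A Formalized Assumptions

Adding a constant to $\psi$ does not change (1), so we take $\mathbb E\psi(G)=0$. In this section, expectations of functions are taken at $G$. Put $c_\phi=(\mathbb E\phi^4-3)/6$ and
$$c_K=c_\phi\,\mathbb E(\psi^2)^{(4)},\qquad c_k=c_\phi\,\mathbb E(\phi^2)^{(4)}\cdot\big(\tfrac12\mathbb E(\phi^2)''\big)^{K-1-k}\cdot\tfrac12\mathbb E(\psi^2)''\quad(2\le k<K).$$

- **(A1) Normalization and non-degeneracy.** $\mathbb E\phi=0$, $\mathbb E\phi^2=1$, $\mathbb E\phi'\ne0$ and $\mathbb E\psi'\ne0$.
- **(A2) Regularity at depth two.** $\phi\in C^3$ has bounded derivatives of orders $1$ to $3$, and $\psi\in C^4$ has bounded derivatives of orders $0$ to $4$.
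- **(A3) Odd inner activation.** $\phi$ is odd, and $\phi,\psi$ are bounded together with each of their derivatives.
- **(A4) Spreading.** (A3) holds, and $c_k>0$ for $2\le k\le K$.

A *sigmoid* is a nonconstant, odd, nondecreasing function that is concave on $[0,\infty)$ and bounded together with each of its derivatives.

**Lemma A.1.** *Sigmoids $\phi,\psi$ with $\mathbb E\phi^2=1$ satisfy (A1) and (A4).*

*Proof.* (A1) is immediate. Let $q(u)=\phi(\sqrt u)^2$. Then $q'(x^2)=\phi'(x)\phi(x)/x$ is nonnegative, nonincreasing and nonconstant on $x>0$. Differentiating $\mathbb E\phi(\sqrt sG)^2=\mathbb Eq(sG^2)$ at $s=1$ gives
$$\tfrac12\mathbb E(\phi^2)''=\mathbb E[G^2q'(G^2)]>0,\qquad\tfrac14\mathbb E(\phi^2)^{(4)}=\mathbb E[G^4q''(G^2)]<0.$$
The same holds for $\psi$.

The concave function $q(u)-u$ vanishes at $0$ and has mean zero at $u=G^2$. It therefore changes sign once, from positive to negative, at some $u_0>0$. Since $q$ is nondecreasing, $(q(u)-u)(q(u)+u-2u_0)<0$ for almost all $u>0$. Taking expectations at $u=G^2$ gives $\mathbb E\phi^4<3$. Hence every $c_k$ is positive. ∎

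## B Proof of the Population Estimates

Throughout, (A1) holds, together with (A2) if $K=2$ and (A3) if $K\ge3$. Let $b_k=-P_k\nabla_{\theta_k}L$ be the drift, and put
$$\eta=\max_{k\ge2}\big(\|\theta_k\|_\infty\vee\|\theta_k^*\|_\infty\big),\qquad\omega=\eta\max_{k\ge2}\|\theta_k^*\|_\infty.$$
When the layer is clear we drop its index and write $\vartheta_i=|\theta_i|+|\theta_i^*|$.

Let $(Y_k,Y_k^*)$ be one entry of the layer-$k$ preactivation of the student and of the teacher, and let $(Z_k,Z_k^*)$ be its image under $\phi_k$. Because receptive fields are disjoint,
$$(Y_{k+1},Y^*_{k+1})=\sum_{p=1}^d\big(\theta_{k+1,p}Z_{k,p},\ \theta^*_{k+1,p}Z^*_{k,p}\big),\tag{4}$$
where the pairs $(Z_{k,p},Z^*_{k,p})$ are independent copies of $(Z_k,Z_k^*)$. They are centered for every $\theta$: by (A1) if $K=2$, and by the symmetry $X\mapsto-X$ if $\phi$ is odd. We write $(W_p,W_p^*)$ for the sum (4) without its $p$-th term.

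### B.1 Moments and Gaussian Comparison

**Lemma B.1 (Moments).** *Along any unit-speed geodesic of $(\mathbb S^{d-1})^K$, the variables $Y_k,Z_k$ and their first two derivatives have $L^p$ norms $O_p(1)$. Consequently, uniformly in $\theta$ and in $v\in\mathbb R^{Kd}$,*
$$\|\langle g,v\rangle\|_{L^p}\lesssim_p|v|\sqrt Q\lesssim|v|,\qquad\big\||g|^2\big\|_{L^p}\lesssim_pdQ\lesssim d.$$

*Proof.* For $k=1$, the variable $Y_1$ and its derivatives are Gaussian with variance at most one. The chain rule passes the bounds from $Y_k$ to $Z_k$.

For $k<K$, we have $\mathbb EZ_k=0$ along the geodesic, so $\dot Z_k$ and $\ddot Z_k$ are centered too. By (4), $Y_{k+1}$ and its derivatives are sums of independent centered variables whose coefficient vectors have bounded Euclidean norm. The Marcinkiewicz–Zygmund inequality completes the induction.

Integrating along a geodesic gives $\|f_\theta-f^*\|_{L^p}\lesssim_p\sqrt Q$. Now $\langle g,v\rangle$ is $2(f_\theta-f^*)$ times a tangential derivative of $f_\theta$, so Hölder's inequality gives the first bound. Summing over coordinates gives the second. ∎

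Let $(G,G_r)$ be a standard Gaussian pair with correlation $r$, and let $\kappa_\phi(r)=\mathbb E\phi(G)\phi(G_r)$. Define $r_1=m_1$ and $r_{k+1}=m_{k+1}\kappa_\phi(r_k)$.

**Lemma B.2 (Gaussian comparison).** *If $\Phi\in C^3(\mathbb R^2)$ has bounded derivatives, then $\mathbb E\Phi(Y_k,Y_k^*)=\mathbb E\Phi(G,G_{r_k})+O(\eta)$.*

*Proof.* The case $k=1$ is exact. For $k\ge2$, follow Lindeberg and replace the summands in (4), one at a time, by Gaussian vectors with the same covariance. The error is $O(\sum_p\vartheta_p^3)=O(\eta)$.

The resulting covariance matrix is that of $(G,G_{r_k})$ if $k=2$. For $k>2$ it is within $O(\eta)$ of it, by the induction hypothesis applied to $\phi^2$ and $\phi\otimes\phi$. Finally, Gaussian expectations of $\Phi$ are Lipschitz in the covariance, because $\nabla^2\Phi$ is bounded. ∎

The Gaussian proxy of $L$ is a constant minus $2\kappa_\psi(r_K)$. With the convention $\kappa_\phi(r_0)=1$, set
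$$A_k=\partial_{m_k}\big[2\kappa_\psi(r_K)\big]=2\kappa_\phi(r_{k-1})\prod_{j\ge k}\kappa'_{\phi_j}(r_j)\prod_{j>k}m_j.$$
The functions $\kappa_\phi,\kappa_\psi$ are $C^2$ on $[-1,1]$ and have nonnegative Taylor coefficients. They vanish at $0$ with positive derivative. So $A_k$ is Lipschitz in $m$, and for some constants $\lambda,c_*>0$,
$$|A_k|\lesssim\prod_{j\ne k}|m_j|,\qquad A_k=\lambda\prod_{j\ne k}m_j+O(|m|^K),\tag{5}$$
$$A_k\asymp\prod_{j\ne k}m_j\quad\text{if }m_k\ge-c_*\text{ and }m_j\ge0\text{ for all }j\ne k.\tag{6}$$

### B.2 The Drift for Odd Activations

In this subsection, (A3) holds and $\eta$ is below a small constant. Write
$$L=\mathcal S-2\operatorname{Cov}(f_\theta,f^*)+\operatorname{Var}f^*,\qquad\mathcal S=\mathbb E(f_\theta-\mathbb Ef^*)^2,$$
and let $S_k=-P_k\nabla_{\theta_k}\mathcal S$. The law of $Y_1$ does not depend on $\theta_1$, so $S_1=0$.

A *test function* is a member of a family of smooth functions whose derivatives of each order $\ge0$ are bounded uniformly over the family and in $d$. Implicit constants may depend on the family. For a function $F$, the statement $F=O(x)$ means that $F$ is $x$ times a test function.

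**Lemma B.3 (Self-energy).** *Let $k\ge2$ and write $\theta=\theta_k$. Then $S_{k,i}=\alpha_i\theta_i$, where*
$$\sum_i\theta_i^2\alpha_i=0,\qquad\alpha_i-\alpha_j=-(\theta_i^2-\theta_j^2)(c_k+O(\eta)).\tag{7}$$
*In particular,*
$$\alpha_i=c_k(\|\theta\|_4^4-\theta_i^2)+O\big(\eta(\|\theta\|_4^4+\theta_i^2)\big),\tag{8}$$
*and $\langle\theta^3,S_k\rangle\le0$ under (A4). Moreover, for $l\ge k$ and any test function $F$, the derivative of $\mathbb EF(Y_l)$ in the direction $P_ke_i$ is $O(\eta^2|\theta_i|)$.*

*Proof.* **Step 1: layer $k$.** Let $Z=Z_{k-1}$ and $\varsigma^2=\mathbb EZ^2$. Let $Z^\#$ have the zero-bias law of $Z$ [17], defined by $\mathbb E[ZF(Z)]=\varsigma^2\mathbb EF'(Z^\#)$ for all smooth $F$. This law is bounded and symmetric, and $\mathbb E(Z^\#)^2=\mathbb EZ^4/(3\varsigma^2)$.

Fix $i\ne j$, and let $W$ be $Y_k$ without its terms $i$ and $j$. With $W,Z^\#,Z$ independent, set $R(x,y)=\mathbb EF''(W+xZ^\#+yZ)$. Then
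$$\partial_{\theta_i}\mathbb EF(Y_k)=\theta_iU_{k,i}(F),\qquad U_{k,i}(F)=\varsigma^2R(\theta_i,\theta_j),\qquad U_{k,j}(F)=\varsigma^2R(\theta_j,\theta_i).$$

The function $R$ is even in each variable. On $|x|,|y|\le\eta$, its derivatives with respect to $x^2$ and $y^2$ are
$$\tfrac12\mathbb E(Z^\#)^2\,\mathbb EF^{(4)}(W)+O(\eta)\qquad\text{and}\qquad\tfrac12\varsigma^2\,\mathbb EF^{(4)}(W)+O(\eta).$$
Integrating from $(\theta_j^2,\theta_i^2)$ to $(\theta_i^2,\theta_j^2)$ and using Lemma B.2, we get
$$U_{k,i}-U_{k,j}=(\theta_i^2-\theta_j^2)\Delta_k,\qquad\Delta_k(F)=c_\phi\mathbb EF^{(4)}(G)+O(\eta).$$
By symmetry, all these linear functionals vanish on constants and on odd functions.

**Step 2: upper layers.** For $l\ge k$, let
$$\mathcal TF(u)=\sum_p\mathbb EF\big(W_p+\theta_{l+1,p}\phi(u)\big).$$
Differentiating through each summand of (4) in turn gives $\partial_{\theta_i}\mathbb EF(Y_{l+1})=\theta_iU_{l+1,i}(F)$, where $U_{l+1,i}=U_{l,i}\circ\mathcal T$. The operator $\mathcal T$ does not depend on $i$, and it preserves constants and odd functions.

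By Taylor's formula, $\mathcal TF$ is a linear combination of $1$ and $\phi$, plus $\frac12\mathbb EF''(G)\phi^2+O(\eta)$. Thus $\Delta_{l+1}=\Delta_l\circ\mathcal T$ satisfies
$$\Delta_{l+1}(F)=\tfrac12\mathbb EF''(G)\,\Delta_l(\phi^2)+O(\eta).$$

**Step 3: projection.** The derivative of $\mathbb EF(Y_l)$ in the direction $P_ke_i=e_i-\theta_i\theta$ is
$$\theta_i\sum_j\theta_j^2(U_{l,i}-U_{l,j})(F)=O(\eta^2|\theta_i|).$$
Take $l=K$ and $F=(\psi-\mathbb Ef^*)^2=\psi^2+O(\eta)$. This gives (7) with $\alpha_i=-\sum_j\theta_j^2(U_{K,i}-U_{K,j})(F)$. Averaging (7) against $\theta_j^2$ gives (8). Finally,
$$\langle\theta^3,S_k\rangle=\tfrac12\sum_{i,j}\theta_i^2\theta_j^2(\theta_i^2-\theta_j^2)(\alpha_i-\alpha_j),$$
which is nonpositive when $c_k>0$. ∎

**Lemma B.4 (Signal).** *Let $\bar m_j=|m_j|+\omega$. For every $k$,*
$$b_k=A_k(\theta_k^*-m_k\theta_k)+S_k+\mathsf e_k,\qquad|\mathsf e_{k,i}|\lesssim\mathcal E_k\vartheta_{k,i},\qquad\mathcal E_k=\Big(\eta+\frac{\omega}{\min_{j\ne k}\bar m_j}\Big)\prod_{j\ne k}\bar m_j.$$

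*Proof.* Let $B_l(F,F^*)=\operatorname{Cov}(F(Y_l),F^*(Y_l^*))$ and $\Pi_l=\prod_{j\le l}\bar m_j$. Say that a bilinear form $B$ has *size* $N$ if it is $O(N)$ on test functions, vanishes when either argument is constant, and satisfies $B(\phi,\phi^2)=B(\phi^2,\phi)=0$. The forms $B_l$ and their derivatives in $\theta$ have the last two properties, because $(Y_l,Y_l^*)$ is symmetric in law.

For $B$ of size $N$ and $|x|,|y|\le1$, a second-order Taylor expansion in each argument gives
$$B\big(F(w+x\phi),F^*(w^*+y\phi)\big)=xyF'(w)F^{*\prime}(w^*)B(\phi,\phi)+O\big(N|xy|(x^2+y^2)\big).$$
Removing the $p$-th summand of (4), which is centered, changes $\mathbb E[F'F^{*\prime}]$ by $O(\vartheta_p^2)$. Also $\sum_p|\theta_p\theta_p^*|\vartheta_p^2\lesssim\omega$. With the weights of layer $l+1$, we obtain
$$\sum_p\mathbb EB\big(F(W_p+\theta_p\phi),F^*(W_p^*+\theta_p^*\phi)\big)=m_{l+1}B(\phi,\phi)\,\mathbb E[F'(Y_{l+1})F^{*\prime}(Y^*_{l+1})]+O(\omega N).\tag{9}$$

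**Step 1: the covariances.** Gaussian integration by parts shows that $B_1$ has size $|m_1|$. For the induction, draw each pair in (4) from its true law with probability $s$, and from the product of its marginals otherwise. Denote the resulting expectation by $\mathbb E_s$.

The $s$-derivative of $\mathbb E_s[F(Y_{l+1})F^*(Y^*_{l+1})]$ is the left side of (9) under $\mathbb E_s$, with $B=B_l$. Hence
$$B_{l+1}(F,F^*)=m_{l+1}B_l(\phi,\phi)\int_0^1\mathbb E_s[F'F^{*\prime}]\,ds+O(\omega\Pi_l).$$
So $B_{l+1}$ has size $\Pi_{l+1}$. The same holds for the covariance form of $(W_p,W_p^*)$, since $|\theta_p\theta_p^*|\le\omega$.

The proof of Lemma B.2 gives $\mathbb E_s[\phi'\phi']=\kappa_\phi'(sr_{l+1})+O(\eta)$. Since $r\int_0^1\kappa_\phi'(sr)\,ds=\kappa_\phi(r)$, induction yields
$$B_l(\phi,\phi)=\kappa_\phi(r_l)+O\Big(\Big(\eta+\frac\omega{\min_{j\le l}\bar m_j}\Big)\Pi_l\Big).\tag{10}$$

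**Step 2: the derivative at layer $k$.** Let $k\ge2$. We have $\partial_{\theta_i}B_k(F,F^*)=\operatorname{Cov}(F'(Y_k)Z_{k-1,i},F^*(Y_k^*))$. Apply the law of total covariance given $(W_i,W_i^*)$. The mean conditional covariance is
$$\mathbb EB_{k-1}\big(F'(W_i+\theta_i\phi)\phi,\,F^*(W_i^*+\theta_i^*\phi)\big)=\theta_i^*B_{k-1}(\phi,\phi)\mathbb E[F'(Y_k)F^{*\prime}(Y_k^*)]+O(\eta|\theta_i^*|\Pi_{k-1}).$$

The two conditional means are the functions $\theta_i\varsigma^2F''+O(\theta_i^2)$ of $W_i$ and $F^*+O(\eta)$ of $W_i^*$. Their covariance is
$$\theta_i\varsigma^2\operatorname{Cov}(F''(W_i),F^*(W_i^*))+O(\eta|\theta_i|\Pi_{k-1}).$$
By the law of total covariance again, the covariance in this display equals $B_k(F'',F^*)+O(\eta\Pi_{k-1})$.

The term $\theta_i\varsigma^2B_k(F'',F^*)$ is radial, so $P_k$ removes it. Let a dot denote the derivative in the direction $P_ke_i$. Since $\sum_j|\theta_j|\vartheta_j\le2$,
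$$\dot B_k(F,F^*)=(\theta_i^*-m_k\theta_i)B_{k-1}(\phi,\phi)\mathbb E[F'(Y_k)F^{*\prime}(Y_k^*)]+O(\eta\vartheta_i\Pi_{k-1}).\tag{11}$$
For $k=1$ this holds with no error and with $B_0(\phi,\phi)=\Pi_0=1$, by Gaussian integration by parts.

**Step 3: upper layers.** Suppose $\dot B_l$ has size $N_l=\vartheta_{k,i}\Pi_l/\bar m_k$, as it does for $l=k$. Give each summand of (4) its own copy of $\theta_k$. For each $p$, write $B_{l+1}$ by the law of total covariance given $(W_p,W_p^*)$, and differentiate in the $p$-th copy.

The conditional covariances add up to (9) with $B=\dot B_l$. The student's conditional mean is the function $w\mapsto\mathbb EF(w+\theta_{l+1,p}Z_l)$. Since $\mathbb EZ_l\equiv0$, Taylor's formula and Lemma B.3 show that its derivative is $O(\theta_{l+1,p}^2\eta^2|\theta_{k,i}|)$. This derivative is zero if $k=1$. By Step 1, the conditional means contribute $O(\eta^2|\theta_{k,i}|\Pi_{l+1})$ in total. Therefore
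$$\dot B_{l+1}(F,F^*)=m_{l+1}\dot B_l(\phi,\phi)\mathbb E[F'(Y_{l+1})F^{*\prime}(Y_{l+1}^*)]+O\big((\eta+\omega/\bar m_{l+1})N_{l+1}\big).$$

Iterate up to $B_K(\psi,\psi)=\operatorname{Cov}(f_\theta,f^*)$. The lemma follows from (10), (11) and $\mathbb E[\phi_l'(Y_l)\phi_l'(Y_l^*)]=\kappa_{\phi_l}'(r_l)+O(\eta)$. ∎

### B.3 Weak Recovery at Depths Two and Three

For $K\in\{2,3\}$, define the signed sums
$$\Omega=\sum_{k\ge2}|\langle\theta_k^K,\theta_k^*\rangle|+\mathbf 1_{K=2}\,|\langle\theta_2,(\theta_2^*)^2\rangle|.$$

**Lemma B.5.** *Let $K=2$. For all $\theta$ and for $k=1,2$,*
$$\langle b_k,\theta_k^*\rangle=A_k(1-m_k^2)+O(\Omega+\eta|m|+\omega),\qquad\|b_2\|_\infty\lesssim\eta|m|+\eta^2.$$

*Proof.* Write $\theta_i=\theta_{2,i}$, $\Phi=\psi'(Y_2)\psi'(Y_2^*)$ and $q_i=\phi'(Y_{1,i})\phi'(Y_{1,i}^*)$. The loss depends on the first layer only through $m_1$. As in [1], Gaussian integration by parts gives
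$$\langle b_1,\theta_1^*\rangle=2(1-m_1^2)\sum_i\theta_i\theta_i^*\,\mathbb E[\Phi q_i].$$
Expanding $\Phi$ around $(W_i,W_i^*)$ gives
$$\mathbb E[\Phi q_i]=\kappa_\phi'(m_1)\mathbb E\Phi+\mu\theta_i+\mu'\theta_i^*+O(\vartheta_i^2),$$
where $\mu,\mu'$ are bounded and do not depend on $i$. Since $\mathbb E\Phi=\kappa_\psi'(r_2)+O(\eta)$, summing proves the case $k=1$.

Next, $\partial_{\theta_{2,i}}L=\mathbb E[R(Y_2,Y_2^*)Z_{1,i}]$, where $R(y,y^*)=2(\psi(y)-\psi(y^*))\psi'(y)$ has three bounded derivatives. Expand $R$ to second order around $(W_i,W_i^*)$. Restoring the $i$-th summand changes $\mathbb E\nabla R$ by $O(\vartheta_i^2)$ and $\mathbb E\nabla^2R$ by $O(\vartheta_i)$. Hence
$$\partial_{\theta_{2,i}}L=\mu_0\theta_i-2\kappa_\phi(m_1)(\mathbb E\Phi)\theta_i^*+\mu_1\theta_i^2+\mu_2\theta_i\theta_i^*+\mu_3(\theta_i^*)^2+O(\vartheta_i^3),$$
with bounded coefficients that do not depend on $i$. The coefficient $\mu_3$ contains the factor $\mathbb E[Z_1(Z_1^*)^2]=O(|m_1|)$.

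The projection $P_2$ removes the first term. The bound on $\|b_2\|_\infty$ follows, and pairing with $\theta_2^*-m_2\theta_2$ proves the case $k=2$. ∎

**Corollary B.6.** *Let $K\in\{2,3\}$, $\eta\le d^{-0.49}$ and $u=|m|\vee d^{-1/2}$. Then*
$$\langle b_k,\theta_k^*\rangle=A_k(1-m_k^2)+O(\Omega+d^{-0.4}u^{K-1}),$$
*and $\|b_k\|_\infty\lesssim\eta(u^{K-1}+\eta^{K-1})$ for $k\ge2$.*

*Proof.* We have $\omega\le\eta^2\le d^{-0.48}u$, so Lemma B.5 covers $K=2$. For $K=3$, use Lemma B.4 with $\mathcal E_k\lesssim\eta u^2+\omega u$. By (8), $\|S_k\|_\infty\lesssim\eta^3$ and $|\langle S_k,\theta_k^*\rangle|\lesssim\Omega+\eta^2u+\eta^3$. ∎

### B.4 Strong Recovery

**Lemma B.7.** *There are $q_0,\mu\in(0,1)$ with the following property. If $\max_{k\ge2}\|\theta_k^*\|_\infty$ is small enough and $Q\le q_0$, then $\sum_k\langle b_k,\theta_k^*\rangle\ge2\mu Q$.*

*Proof.* Consider the minimizing unit-speed geodesic from $\theta^*$ to $\theta$. Let $v$ be its initial velocity and $R\asymp\sqrt Q$ its length. We first show that $\mathbb E\dot f^2\gtrsim1$ at $\theta^*$, where $\eta$ is small.

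The $i$-th summand of $\dot Y_k$ is $v_{k,i}Z_{k-1,i}+\theta^*_{k,i}\dot Z_{k-1,i}$. Since $v_k\perp\theta_k^*$,
$$\mathbb E\dot Y_1^2=|v_1|^2,\qquad\mathbb E\dot Y_k^2=|v_k|^2\,\mathbb EZ_{k-1}^2+\mathbb E\dot Z_{k-1}^2.$$

Apply Lindeberg replacement to $\mathbb E\dot Z_k^2=\mathbb E[\phi_k'(Y_k)^2\dot Y_k^2]$. The integrand is quadratic in $\dot Y_k$, so the error is $O(\sum_i|\theta^*_{k,i}|(|\theta^*_{k,i}|+|v_{k,i}|)^2)=O(\eta)$. There is no error for $k=1$.

For a centered Gaussian pair $(Y,\dot Y)$, write $\dot Y=xY+yG$ with $G$ independent of $Y$. Then
$$\mathbb E[\phi_k'(Y)^2\dot Y^2]=x^2\mathbb E[\phi_k'(Y)^2Y^2]+y^2\mathbb E\phi_k'(Y)^2\gtrsim\mathbb E\dot Y^2,$$
because $\operatorname{Var}Y=1+O(\eta)$ and $\phi_k'\not\equiv0$. Induction on $k$ now gives $\mathbb E\dot f^2\gtrsim1$.

By Lemma B.1, the derivative of $L$ along the geodesic at $\theta$ is $2R\,\mathbb E\dot f(0)^2+O(R^2)$. The vector $(P_k\theta_k^*)_k$ equals $-R$ times the velocity at $\theta$, up to $O(R^3)$. So $\sum_k\langle b_k,\theta_k^*\rangle=2R^2\,\mathbb E\dot f(0)^2+O(R^3)$. ∎

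## C Proof of the Discrete-Time Online SGD Dynamics

### C.1 Weak Recovery Setups

We condition on the teacher and the initialization. We work on the event $\max_k\|\theta_k^*\|_\infty\le\ell/\sqrt d$, which has probability $1-o(1)$. Let $\xi_k=-g_k-b_k$ be the martingale noise. Since $g_k\perp\theta_k$, the update reads
$$\theta_k(t+1)=\pi_{k,t}\big(\theta_k+\delta_tb_k+\delta_t\xi_k\big),\qquad\pi_{k,t}=(1+\delta_t^2|g_k|^2)^{-1/2}.\tag{12}$$
Note that $0\le1-\pi_{k,t}\le\delta_t^2|g_k|^2/2$. For $\delta_t\le1/d$, Lemma B.1 therefore gives
$$m_k(t+1)-m_k(t)=\delta_t\langle b_k,\theta_k^*\rangle+O\big(\delta_t^2d(|m_k|+\delta_t)\big)+\delta_t\zeta_{k,t},\tag{13}$$
where the $\zeta_{k,t}$ are martingale differences with bounded conditional moments.

Fix $q\in(0,1)$. The next two subsections show that the iterates reach $\{Q\le q\}$.

### C.2 Weak Recovery Dynamics at Depths Two and Three

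Let $K\in\{2,3\}$ and $\delta=cd^{-K/2}$ with $c\le1$. Implicit constants in this subsection may depend on $\nu$ and $q$, but not on $c$. Put $u_t=|m(t)|\vee d^{-1/2}$ and $U_t=\sum_{s<t}\delta u_s^{K-1}$. Let $T=\ell$ if $K=2$, and $T=\sqrt d$ if $K=3$.

**Lemma C.1 (Incoherence and signed sums).** *Fix $C'>0$. With probability $1-o(1)$, every $t$ with $\tau_t\le C'T$ and $U_t\le C'$ satisfies*
$$\eta_t\le d^{-0.49},\qquad\Omega_t\lesssim c\,d^{-(K-2)/2}(d^{-1/2}+U_t).$$
*The implicit constant depends only on the activations.*

*Proof.* Stop when $\eta_t$ first exceeds $d^{-0.49}$. Apply Lemmas D.1 and D.2 to each coordinate of (12). Since $\eta_0$ and $\sqrt{\delta T}$ are both $\prec d^{-1/2}$, Corollary B.6 gives
$$\eta_t\le d^{-0.495}+O(1)\sum_{s<t}\delta(u_s^{K-1}+\eta_s^{K-1})\eta_s.$$
The coefficients in this sum add up to $O(1)$. By Grönwall's inequality $\eta_t\lesssim d^{-0.495}$, so the stop does not occur.

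Now fix $k\ge2$ and let $x_t=\langle\theta^K,\theta^*\rangle$. Then $x_0\prec d^{-K/2}$, and
$$x_{t+1}=\pi_t^K\big(x_t+K\delta\langle\theta^{K-1}\theta^*,b+\xi\rangle+R_t\big),\qquad|R_t|\lesssim\sum_i|\theta_i^*|\big(\delta^2|\theta_i|^{K-2}g_i^2+\mathbf 1_{K=3}\delta^3|g_i|^3\big).$$
We have $\|\theta^{K-1}\theta^*\|_1\le\eta^{K-2}$ and $|\theta^{K-1}\theta^*|\le\eta^{K-1}$. We bound the three sums in Lemma D.2 as follows.

- The drift terms sum to $O(d^{-0.49(K-1)}U_t+Td^{-0.98(K-1)})$.
- The martingale is $\prec d^{-0.49(K-1)-1/2}$.
- Each $R_t$ has conditional $L^p$ norms $O(\delta^2d^{(3-K)/2})$. By Lemma D.1, $\sum_{s<t}|R_s|\lesssim\delta\tau_td^{(3-K)/2}+o(d^{-(K-1)/2})$.

The first two are $o(d^{-(K-2)/2}(d^{-1/2}+U_t))$. For the third, $U_t\ge\tau_td^{-(K-1)/2}$ gives $\delta\tau_td^{(3-K)/2}\le c\,d^{-(K-2)/2}U_t$.

The sum $\langle\theta_2,(\theta_2^*)^2\rangle$ is linear in $\theta_2$. It obeys the same bounds with $R_t=0$. ∎

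**Proposition C.2.** *If $c$ is small enough, then outside an event of probability $\nu$ the iterates reach $\{Q\le q\}$ at a time $\tau=O(T)$. For $K=2$ and non-odd $\phi$, this is asserted on the event $m_1(0)+m_2(0)>0$.*

*Proof.* **Step 1: the limiting flow.** Consider $\dot x_k=\lambda\prod_{j\ne k}x_j$. As in deep linear networks [18], it conserves the differences $x_k^2-x_j^2$. Let $\mathcal G$ be the open cone of points whose trajectory enters $(0,\infty)^K$. Such a trajectory tends to infinity, and it eventually stays in the cone $\mathcal C=\{x:0<\max_kx_k<2\min_kx_k\}$.

For $K=2$ we have $\mathcal G=\{x_1+x_2>0\}$. Almost every other point is mapped into $\mathcal G$ by negating both coordinates.

For $K=3$, suppose the $|x_k|$ are distinct. An even number of sign changes makes the two largest coordinates positive. By conservation they stay bounded away from zero, so the third becomes positive.

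The vector $\sqrt d\,m(0)$ converges in law to a standard Gaussian. If $\phi$ is odd, apply the above sign changes to the teacher. Discarding an event of probability $\nu/2$, we may then assume that $|m(0)|\asymp d^{-1/2}$ and that $m(0)/|m(0)|$ lies in a fixed compact set $\mathcal K\subset\mathcal G\cap\mathbb S^{K-1}$. Enlarge $\mathcal K$ to contain $\overline{\mathcal C}\cap\mathbb S^{K-1}$.

By compactness there are $C_1$ and $\epsilon_1\in(0,1)$, and a measurable choice of times $s(x)\le C_1$ for $x\in\mathcal K$, with two properties. The trajectory from $x$ has norm at most $C_1$ on $[0,s(x)]$. The $\epsilon_1$-ball around its endpoint lies in $\mathcal C\cap\{|x|\ge2\}$.

**Step 2: epochs.** Epoch $j$ starts at step $t_j$, with $t_0=0$ and $\rho_j=|m(t_j)|$. It lasts $\lfloor s(m(t_j)/\rho_j)/(\delta\rho_j^{K-2})\rfloor$ steps. Call it *successful* if $|m|\le(C_1+1)\rho_j$ throughout, $m(t_{j+1})\in\mathcal C$ and $\rho_{j+1}\ge2\rho_j$. We run epochs while $\rho_j\le\rho_*$, a small constant.

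Suppose that all earlier epochs were successful. As long as $|m|\le(C_1+1)\rho_j$, we have
$$u_t\lesssim\rho_j,\qquad U_t\lesssim\sum_{i\le j}\rho_i\lesssim\rho_j,\qquad\tau_t\lesssim\sum_{i\le j}\rho_i^{-(K-2)}\lesssim T.$$
Lemma C.1 then gives $\Omega_t\lesssim c\rho_j^{K-1}$. Also $\delta d\,u_t\lesssim c\rho_j^{K-1}$.

By (13), Corollary B.6 and (5), the process $m/\rho_j$ is an Euler scheme for the limiting flow with step $\delta\rho_j^{K-2}$. Its drift error is $O(\rho_*+c)+o(1)$. Its martingale part has total variance $O(\delta\rho_j^{-K})=O(c2^{-jK})$.

Take $\rho_*$ and $c$ small. By Grönwall's inequality, the epoch is successful unless the martingale exceeds a fixed constant. By Doob's inequality this has probability $O(c2^{-jK})$. The sum over $j$ is $O(c)$.

**Step 3: from $\rho_*$ to $q$.** After the last epoch, $\min_km_k\ge\rho_*/(2\sqrt K)$. By (6), the flow $\dot m_k=A_k(1-m_k^2)$ started from such a point reaches $\{Q\le q/2\}$ in a bounded time $C_2$. This adds $O(C_2)$ to $U_t$, so Lemma C.1 still applies for a suitable $C'$.

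The iterates form an Euler scheme for this Lipschitz flow, with drift error $O(c)+o(1)$ and martingale variance $O(\delta)$. Decreasing $c$ once more, Grönwall's and Doob's inequalities finish the proof. ∎

### C.3 Weak Recovery Dynamics at Depth at Least Four

**Proposition C.3.** *In the setting of Theorem 3.1(c), with probability $1-o(1)$ the iterates reach $\{Q\le q\}$ before the end of Phase II.*

*Proof.* Let $t_{\rm I}$ and $t_{\rm II}$ be the ends of the two phases. Put
$$h=d^{-(K-1)/2},\qquad T_1=0,\qquad T_k=s_k\ell^2\quad(k\ge2).$$
Then $\varrho=hd^{1/2-a}$, $\sqrt{\delta_{\rm I}}=\varrho d^{-1/2-\gamma/2}$ and $T_{k-1}+1\le s_k$.

Over both phases, $\tau_t\lesssim d^{4/7}$ and $\sum\delta_t^2\lesssim d^{-10/7}$. By Lemmas B.1 and D.1,
$$\sum_t\delta_t^2|g(t)|^2\prec d^{-3/7},\qquad\max_t\Big|\sum_{s<t}\delta_s\langle\xi_k(s),v_s\rangle\Big|\prec d^{-5/7}\tag{14}$$
for any bounded predictable vectors $v_s$.

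For $k\ge2$, let $w_k$ and $w_k^*$ be the tails of $\theta_k$ and $\theta_k^*$, and let $\tilde m_k=\langle w_k,w_k^*\rangle$. At all times,
$$|w_k^*|=1-o(1),\qquad|m_k-\tilde m_k|\le\sqrt{s_k}\,\ell\,d^{-1/2}.\tag{15}$$
With probability $1-o(1)$ we have $2/\ell\le\sqrt d\,|m_k(0)|\le\ell$ for all $k$, and $|\tilde m_k(0)|\le\varrho\ell/\sqrt d$ for $k\ge2$. We work on this event. After negating an even number of teacher directions, we may assume $m_k(0)>0$ for all $k\ne2$.

**Step 0: the bootstrap.** Call a step *regular* if $m_2\ge d^{-1/2}$. Let $V_t$ be the sum of $\delta_s\prod_jm_j(s)$ over regular steps $s<t$. Let $C_0$ be a constant, chosen in Step 6; implicit constants may depend on it. Let $\sigma$ be the first $t$ at which $t=t_{\rm II}$, or $V_t>C_0$, or one of the following fails:

- **(B1)** $\|\theta_k\|_4^4\le2/s_k$ for $k\ge2$;
- **(B2)** $\|w_k\|_\infty^2\le\iota:=d^{-1+\gamma/2}$ for $k\ge2$;
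- **(B3)** $m_k\ge1/(\ell\sqrt d)$ for $k\ne2$;
- **(B4)** either the step is regular, or $\tau_t<T_2$ and $\max_j|m_j|\le d^{-1/2+\gamma/K}$.

All four hold at $t=0$. We will show that $V_\sigma>C_0$, and that this forces $Q\le q$.

Before $\sigma$, (B1) gives $\eta\lesssim\ell^{-3}$ and $\omega\lesssim\ell^{-2}d^{-1/2}$. Let $\tilde A_k=A_k$ if $k=2$ or the step is regular, and let $\tilde A_k=0$ otherwise. In the first case, (6) gives $\tilde A_k\asymp\prod_{j\ne k}m_j$, and $\mathcal E_k\lesssim\tilde A_k/\ell$. In the second case, (B4) gives $|A_k|+\mathcal E_k\lesssim hd^\gamma$. By Lemma B.4,
$$b_{k,i}=\tilde A_k(\theta_{k,i}^*-m_k\theta_{k,i})+S_{k,i}+O\big((\tilde A_k/\ell+\chi_k)\vartheta_{k,i}\big),\tag{16}$$
where $\chi_2=0$, and $\chi_k\ge0$ satisfies $\sum_{t<\sigma}\delta_t\chi_k(t)\le hd^{2\gamma}$. Finally, set
$$J_k(t)=\sum_{s<t}\delta_s\tilde A_k(s),\qquad\beta_2=hd^{-\gamma/2},\qquad\beta_k=hd^{2\gamma}\quad(k\ge3).$$

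**Step 1: the tail.** Fix $k\ge2$ and drop the index. Let $\alpha$ be the rate $\alpha_d$ of Lemma B.3, which belongs to a tail coordinate. By (7), (8) and (B2),
$$S_i=(\alpha+O(\iota))w_i\quad(i>s_k),\qquad\alpha=(c_k+o(1))\|\theta\|_4^4+O(\iota).$$
Put $\lambda_t=1+\delta_t(\alpha-\tilde Am_k)$. Then (12) and (16) give
$$w(t+1)=\pi_t\big(\lambda_tw+\delta_t(\tilde Aw^*+\xi+\mathsf e)\big),\qquad|\mathsf e_i|\lesssim\iota|w_i|+(\tilde A/\ell+\chi)(|w_i|+|w_i^*|),\tag{17}$$
where $\xi$ is restricted to the tail.

Define the gain $\Gamma_t=\prod_{s<t}\pi_s\lambda_s$ and the predictable weights $\delta_t'=\delta_t/(\Gamma_t\lambda_t)$. Solving (17),
$$w(t)=\Gamma_t\big(w(0)+I_tw^*+M_t+E_t\big),\qquad(I_t,M_t,E_t)=\sum_{s<t}\delta_s'\,(\tilde A,\xi,\mathsf e)(s).\tag{18}$$

We have $\alpha\ge-O(\iota)$, $\iota\tau_\sigma=o(1)$ and $\sum_{t<\sigma}\delta_t\tilde A|m_k|\lesssim C_0+1$. By (14), $\prod_t\pi_t=1-o(1)$. Also $\alpha\lesssim1/s_k$ by (B1). Therefore, for $s\le t\le\sigma$,
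$$\Gamma_t\gtrsim\Gamma_s,\qquad\text{and}\qquad\Gamma_t\asymp1\ \text{ if }\tau_t\le2s_k.\tag{19}$$

Let $\bar I_t=\varrho+I_t$, which is nondecreasing. For $v$ equal to $w^*$ or a coordinate vector, we claim that
$$\langle M_t,v\rangle\prec d^{-1/2-\gamma/2}\bar I_t.\tag{20}$$
For $t\le t_{\rm I}$, truncate the predictable factors $\delta_s'/\delta_s$ at the constant given by (19). Lemma D.1 then bounds the left side by $\sqrt{\delta_{\rm I}T_K}\prec\varrho d^{-1/2-\gamma/2}$.

For $t>t_{\rm I}$, apply (14) in the same way with the factors $\Gamma_{t_{\rm I}}\delta_s'/\delta_s$. The additional increment is $\prec d^{-5/7}/\Gamma_{t_{\rm I}}$. At the end of this step we show that $1/\Gamma_{t_{\rm I}}\lesssim\bar I_{t_{\rm I}}$, using (20) only for $t\le t_{\rm I}$. This completes the proof of (20).

Let $\|\cdot\|$ be the Euclidean or the sup norm. By (17) and (19),
$$\|E_t\|\lesssim\iota\tau_t\max_{s<t}\frac{\|w(s)\|}{\Gamma_s}+\Big(\frac{I_t}\ell+\beta_k\Big)\Big(\|w^*\|+\max_{s<t}\|w(s)\|\Big).$$
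Insert this in (18) and absorb the first term, using $\iota\tau_t=o(1)$ and $\beta_k\le\varrho/\ell$. We get $|w(t)|\lesssim\Gamma_t\bar I_t$ and $\|w(t)\|_\infty\lesssim\Gamma_t\bar I_t\sqrt\iota/\ell$.

The choice of $a$ gives
$$\iota\tau_t\varrho\lesssim h\,d^{1/14-a+\gamma/2}=\beta_2.$$
Hence $|E_t|\lesssim I_t/\ell+\beta_k$. Also $|M_t|=o(\bar I_t)$ by (20), and $\tilde m(0)\prec hd^{-a}$. Returning to (18), we obtain for all $t\le\sigma$:
$$|w|\asymp\Gamma_t\bar I_t,\qquad\tilde m=\Gamma_t\big((1+o(1))I_t+O(\beta_k)\big),\qquad J(t)\lesssim\Gamma_tI_t\lesssim|w|\le1.\tag{21}$$
In particular $\|w\|_\infty\lesssim\sqrt\iota/\ell$, so (B2) holds at $\sigma$. By (19) we also have $|w(t)|\gtrsim|w(s)|$ for $s\le t$.

Suppose that $|w|^2\le1/2$ until time $T_k$. Then $\|\theta\|_4^4\ge1/(4s_k)$ during that period, so $\log\Gamma\gtrsim\ell^2$ at its end. This contradicts $\Gamma\varrho\lesssim1$. Hence
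$$|w(t)|\gtrsim1\quad\text{whenever }t\le\sigma\text{ and }\tau_t\ge T_k.\tag{22}$$
Taking $t=t_{\rm I}$ gives $1/\Gamma_{t_{\rm I}}\lesssim\bar I_{t_{\rm I}}$, as required for (20).

The first layer has no self-energy. Pair (12) and (16) with $\theta_1^*$, and solve the recursion as above with $\alpha=0$. The gain is then $\asymp1$, and (14) bounds the noise. This gives
$$m_1(t)\asymp m_1(0)+J_1(t).\tag{23}$$
While $m_1\le1/2$, the drift of $m_1$ is at least $-O(\chi_1)$, and the normalization costs a total factor $1-o(1)$. So $m_1\ge(1-o(1))m_1(0)$ until $m_1$ exceeds $1/2$. After that, $m_1\gtrsim1$ by (23). Thus (B3) holds at $\sigma$ for $k=1$.

**Step 2: the spike.** Since $\pi_t\le1$,
$$\|\theta(t+1)\|_4^4\le\|\theta\|_4^4+4\delta_t\langle\theta^3,b+\xi\rangle+O(\delta_t^2|g|^2+\delta_t^4|g|^4).$$
Lemma B.3 gives $\langle\theta^3,S\rangle\le0$. Together with (16) and (B1)–(B4), this gives $\langle\theta^3,b\rangle\le O(\tilde A/(\ell s_k)+\chi)$. Summing and using (14),
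$$\|\theta(t)\|_4^4\le\frac1{s_k}+O\Big(\frac{J(t)}{\ell s_k}\Big)+d^{-2/5}.$$
Since $J\lesssim1$, (B1) holds at $\sigma$.

Suppose now that $|w(t)|\le d^{-a/2}$. By (21), both $|w|$ and $J$ are $O(d^{-a/2})$ at all steps up to $t$. At those steps,
$$\sum_{i\le s_k}\Big(\theta_i^2-\frac1{s_k}\Big)^2\le\|\theta\|_4^4-\frac1{s_k}+\frac{2|w|^2}{s_k}\lesssim d^{-a/2}.$$
Single updates are polynomially small by (14), so no spike coordinate changes sign. The spike has therefore moved by $\prec d^{-a/4}$ in $\ell^1$ norm. It follows that
$$m_k(t)-\tilde m_k(t)=m_k(0)+O(d^{-1/2-a/5})\quad\text{if }|w_k(t)|\le d^{-a/2}.\tag{24}$$

**Step 3: the cascade.** Let $u_k=\min(1,d^{2^{k-2}a-1/2})$. Since $4a<1/2<8a$, we have $u_k=1$ exactly when $k\ge5$. We show by induction on $k\ge2$ that, for $t\le\sigma$,
$$\tilde m_k\asymp\Gamma_tI_t\succ|w_k|u_k\quad\text{if }\tau_t\ge T_{k-1}+1,\qquad m_k\succ u_k\quad\text{if }\tau_t\ge T_k.\tag{25}$$

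Consider the time window $[T_{k-1},T_{k-1}+1]$. There the gain of layer $k$ is $\asymp1$ by (19). By induction, $m_j\succ u_j$ for $2\le j<k$; in particular these steps are regular if $k\ge3$. The remaining overlaps that enter $\tilde A_k$ satisfy (B3). After the window, therefore,
$$I_t\succ h\prod_{2\le j<k}(\sqrt d\,u_j)\ge\varrho u_k.$$
The last inequality is an equality for $k\le4$. For $k\ge5$ it follows from $8a>1/2$.

The middle expression exceeds $\beta_k$ by a power of $d$. So (21) gives $\tilde m_k\asymp\Gamma_tI_t\asymp|w_k|I_t/(\varrho+I_t)\succ|w_k|u_k$. The second claim in (25) follows from (22) and (15).

**Step 4: closing (B3) and (B4).** Let $k\ge2$. Before time $T_{k-1}+1$ we have $\Gamma\asymp1$ and can use (21). After it we use (25). In both cases,
$$\tilde m_k\ge-1/d,\qquad\text{and}\qquad\tilde m_k\succ d^{a/2-1/2}\ \text{ if }|w_k|>d^{-a/2}.\tag{26}$$
For $k\ge3$, (B3) at $\sigma$ now follows from (24) if $|w_k|\le d^{-a/2}$, and from (15) otherwise.

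Suppose that step $\sigma$ is not regular. Then $\tau_\sigma<T_2$ by (25), and $m_2\prec d^{-1/2}$ by (15) and (26). Let $y_t=\max_{j\ne2}m_j(t)$. For $j\ne2$ we have $\tilde A_j\lesssim y^{K-2}\le y^2$, and the gain of layer $j$ is $\asymp1$ up to time $T_2$. By (15), (21) and (23),
$$y_t\le\ell^{O(1)}\big(d^{-1/2}+\max_{s<t}y_s^2\big).$$
Induction on $t$ gives $y_\sigma\prec d^{-1/2}$. So (B4) holds at $\sigma$.

**Step 5: Phase II is long enough.** Suppose $t_{\rm I}\le t<\sigma$. By (25),
$$\prod_{k\ge3}m_k\succ u_3u_4=d^{-4/7+6\gamma}.$$
Also $m_1\gtrsim m_1(0)+J_1$ by (23), and $m_2\gtrsim J_2$ by (15), (21) and (25). Hence $x_t=m_1(0)+J_1(t)+J_2(t)$ satisfies
$$x_{t+1}\ge(1+\delta_td^{-4/7+\gamma})x_t.$$
Since $1/d\le x_t\lesssim1$, this can last only for a time $O(\ell d^{4/7-\gamma})$, while Phase II lasts $d^{4/7}$. So $\sigma<t_{\rm II}$. As (B1)–(B4) hold at $\sigma$, we conclude that $V_\sigma>C_0$.

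**Step 6: all overlaps are large.** Put $\tilde m_1=m_1$. Pair (17) with $w^*$, or for $k=1$ pair (12) and (16) with $\theta_1^*$. By (26), $\alpha\tilde m_k\ge-O(\iota)$. By (14), (15) and $J_k\lesssim1$, all error terms sum to $o(1)$. Thus, for $s\le t\le\sigma$,
$$\tilde m_k(t)-\tilde m_k(s)\ge\sum_{s\le r<t}\delta_r\tilde A_k(r)\big(1-\tilde m_k(r)^2\big)-o(1).$$

By (6), $\tilde A_k\ge c'\prod_jm_j$ at regular steps, where $c'>0$ does not depend on $C_0$. Choose $C_0=6K/(c'q)$. If $\tilde m_k$ stayed below $1-q/(2K)$ up to $\sigma$, it would increase by at least $3-o(1)$, which is impossible. So it reaches that level, and by the same inequality it later loses at most $o(1)$. With (15), this gives $Q(\sigma)\le q$. ∎

### C.4 Strong Recovery Dynamics

**Lemma C.4.** *Let $q_0,\mu$ be as in Lemma B.7. There is $c_0>0$ with the following property. Suppose that $Q\le\nu q_0$ at a stopping time $t_0$, that $\delta_t\le c_0/d$ for $t\ge t_0$, and that $\tau_n-\tau_{t_0}\ge\mu^{-1}\log(1/\varepsilon)$. Then $Q_n\le\varepsilon$ with conditional probability at least $1-2\nu$.*

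*Proof.* Since $|\theta_k-\delta_tg_k|\ge1$, the normalization in (1) is the projection onto the unit ball. It does not increase the distance to $\theta_k^*$. As $Q=\frac12\sum_k|\theta_k-\theta_k^*|^2$,
$$Q_{t+1}\le Q_t+\delta_t\sum_k\langle g_k,\theta_k^*\rangle+\tfrac12\delta_t^2|g|^2.$$

Let $\sigma$ be the first step after $t_0$ with $Q>q_0$. For small $c_0$ and $t_0\le t<\sigma$, Lemmas B.1 and B.7 show that the conditional mean of $Q_{t+1}$ is at most $(1-\mu\delta_t)Q_t$.

The maximal inequality for nonnegative supermartingales gives $\mathbb P(\sigma<\infty)\le\nu$. Moreover $\mathbb E[Q_n\mathbf 1_{n<\sigma}]\le\nu q_0e^{-\mu(\tau_n-\tau_{t_0})}\le\nu\varepsilon$. Markov's inequality concludes. ∎

*Proof of Theorem 3.1.* Apply Proposition C.2 or C.3, with $\nu/4$ in place of $\nu$ and with $q=\nu q_0/4$. Then apply Lemma C.4, also with $\nu/4$, at the first step where $Q\le q$. Take $c\le c_0$ small and then $C$ large.

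Reaching $\{Q\le q\}$ takes $O(T/\delta)$ steps when $K\le3$. This is $O(d\log d)$ for $K=2$ and $O(d^2)$ for $K=3$. For $K\ge4$, Phases I and II take $\ell^{O(1)}d^{K-6/7+3\gamma}+O(d^{18/7})=o(d^{K-6/7+4\gamma})$ steps. The contraction takes $O(d\log(1/\varepsilon))$ more. ∎

### C.5 Proof of Theorem 3.2

*Part (a).* For every $\theta$, both $\Omega$ and $\omega$ are $O(\|\theta_2^*\|_\infty)$. So Lemma B.5 gives $|\langle b_k,\theta_k^*\rangle|\lesssim|m|+\ell/\sqrt d$. Pair (12) with $\theta_k^*$, and apply Lemmas D.1 and D.2 and Grönwall's inequality. For $\tau_t\le C_1c_1\ell$ we get $|m(t)|\prec d^{-1/2}e^{O(\tau_t)}$. This is below $d^{-1/4}$ when $c_1$ is small.

*Part (b).* Fix $k\ge2$ and let $z=\sqrt d\,\theta_k$. With probability $1-o(1)$, the initialization has the following properties for every such $k$.

1. $\|z(0)\|_\infty\le\ell^{3/4}$, and at least $d/4$ coordinates have $|z_i(0)|\ge1$.
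2. $d^{-1}\sum_i\min(1,d^{-0.48}/|z_i(0)|)\le d^{-0.45}$. This follows from Markov's inequality.
3. When the coordinates are sorted by the value of $z_i(0)$, all partial sums of the $\theta^*_{k,i}$ are at most $\ell$ in modulus. This holds because $\theta_k^*$ is independent of $z(0)$.

Stop at step $d^D$, or earlier if some $k\ge2$ has $|m_k|>d^{-2/5}$ or $\|z\|_\infty>\ell$.

**Step 1: a scalar equation.** Before the stop, $\eta\le\ell/\sqrt d$ and $|A_k|+\mathcal E_k\lesssim d^{-2(K-2)/5}\le d^{-8/5}$. Put $\Delta=c_k\delta/d$ and $p=d^{-1}\sum_iz_i^4\in[1,\ell^2]$. By (8), Lemma B.4 and (12),
$$z_i(t+1)-z_i(t)=\Delta\big(z_i(p-z_i^2)+\mathsf e_i\big)+\sqrt d\,\delta\,\xi_i,\qquad\mathsf e_i\prec d^{-1/2}+d^{-3/5}+\delta d^2.$$
The three error terms come from the self-energy, the signal and the normalization.

Define $N_i(0)=0$ and $N_i(t+1)=(1-\Delta)N_i(t)+\sqrt d\,\delta\,\xi_i$. Lemma D.1 and a union bound give $N_i\prec\sqrt{\delta d^2}\le d^{-1/2}$. Interpolate $x_i=z_i-N_i$ linearly in the time $s=\Delta t$, and keep $p$ constant between steps. Then
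$$|\dot x_i-x_i(p-x_i^2)|\le\epsilon:=d^{-0.49}.\tag{27}$$

**Step 2: comparison with a monotone map.** Regard $p(s)$ as a given function, and let $\Psi_s$ be the flow of $\dot y=y(p-y^2)$. The map $\Psi_s$ is odd and increasing. For $y>0$,
$$\Psi_s(y)^{-2}=y^{-2}e^{-2\int_0^sp}+2\int_0^se^{-2\int_u^sp}\,du.\tag{28}$$
In particular $\Psi_s(y)/y$ is nonincreasing in $y>0$. Also $\Psi_s(y)\le\ell$ for $y\le\ell$, since $p\le\ell^2$.

Let $x$ satisfy (27) with $d^{-0.48}\le x(0)\le\ell$. It stays above $\underline x=\min(x(0),1/2)$, because its derivative is positive at that level. So $x$ satisfies (28) with $p$ perturbed by at most $\epsilon/\underline x\le d^{-0.01}$.

In (28), the terms with elapsed time above $\ell^2$ contribute $O(d^{-10})$. The others change by a factor $1+O(\ell^2\epsilon/\underline x)$. Hence
$$x(s)=\Psi_s(x(0))\big(1+O(\ell^2\epsilon/\underline x)\big).\tag{29}$$
The same holds for negative initial values.

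**Step 3: the stop does not occur early.** Property 1, (29) and $\sum_iz_i^2=d$ give $\Psi_s(1)\le3$. Every $|x_i|$ is bounded by the solution of $\dot x=x(p-x^2)+\epsilon$ started at $\ell^{3/4}$. Applying (29) to that solution gives $\|z\|_\infty\le4\ell^{3/4}<\ell$.

Next, write
$$m_k=d^{-1/2}\sum_i\theta^*_{k,i}\Psi_s(z_i(0))+d^{-1/2}\sum_i\theta^*_{k,i}\big(z_i-\Psi_s(z_i(0))\big).$$
The values $\Psi_s(z_i(0))$ are bounded by $\ell$ and are monotone in $z_i(0)$. By summation by parts and property 3, the first term is $\prec d^{-1/2}$. This holds whatever the function $p$ is.

By (29), $z_i-\Psi_s(z_i(0))\prec\min(1,d^{-0.48}/|z_i(0)|)$. Property 2 then shows that the second term is $\prec d^{-0.45}$. So $|m_k|<d^{-2/5}$ up to and including the stopping step, which must therefore be $d^D$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Martingale bound).** *Let $\zeta_t$ be martingale differences with $\|\zeta_t\|_{L^p}\le C_p$ for all $p$, and let $\delta_t$ be deterministic. Then*
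$$\max_{t\le n}\Big|\sum_{s<t}\delta_s\zeta_s\Big|\prec\Big(\sum_{s<n}\delta_s^2\Big)^{1/2}.$$
*The bound holds simultaneously for polynomially many such martingales.*

*Proof.* By the Burkholder–Davis–Gundy and Minkowski inequalities, the left side has $L^p$ norm $O_p((\sum_s\delta_s^2)^{1/2})$ for every $p\ge2$. Apply Markov's inequality with $p$ large, and take a union bound. ∎

**Lemma D.2 (Summation by parts).** *If $x_{t+1}=\pi_t(x_t+y_t+\epsilon_t)$ with $\pi_t\in[0,1]$, then*
$$|x_t|\le|x_0|+\sum_{s<t}|y_s|+2\max_{r\le t}\Big|\sum_{s<r}\epsilon_s\Big|.$$

*Proof.* Unrolling the recursion gives $y_s+\epsilon_s$ the weight $\prod_{s\le r<t}\pi_r$. These weights lie in $[0,1]$ and are nondecreasing in $s$. Abel summation bounds the weighted sum of the $\epsilon_s$ by twice their largest partial sum. ∎
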